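# Horizon-Free Reveal Budgets for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In digital health, the device that delivers treatments often receives new data only when a clinician spends a costly nudge. Gan et al. (2024) model this as a contextual bandit with a budget of information reveals. We determine how large that budget must be. With $d$ features and $N$ context–action pairs available to the recommender, $\Theta(d\log(2N/d))$ reveals are necessary and sufficient for $\tilde O(\sqrt T)$ regret, however long the horizon $T$ is. With $O(d\log N)$ reveals, we attain the regret bound of fully updated LinUCB up to a factor of ten, even when the recommender's contexts are adversarial. When the recommender sees no context, we also find the exact order of the minimax regret for every feature map and every fixed budget $B$. It is $T^{1/(2-2^{-B})}$ while $B$ is below the dimension of the action polytope, and $\sqrt T$ from that point on.

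## 1 INTRODUCTION

A mobile health system often learns in one place and acts in another. Sensor data accumulate on a server, while treatments come from a phone that is refreshed only when the patient opens an app. A clinician can prompt the patient to do so, but only a few times. Gan et al. (2024) describe this situation with two agents. A **revealer** sees all the data and has a budget $B$ for passing them on. A **recommender** chooses each treatment from what it has been given.

Gan et al. prove a regret bound of order $d\sqrt T\log T+B$, plus a sum of tolerances that measure how stale the recommender is. Their algorithm raises these tolerances when it cannot afford to reveal, so the bound does not say which budgets permit learning. This paper takes up that question: *how many reveals does learning require, and at which moments should they be spent?*

Known methods either use a number of updates that grows with $T$, or use one update for each context–action pair. We show that neither is needed. The revealer watches the data as they arrive, so the recommender can act on a guess and rely on being interrupted if the guess is wrong. The guess only has to give each suboptimality gap up to a constant factor. Linear structure lets us learn all the gaps in this sense with a number of corrections that does not depend on how small they are.

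**Our Contributions.**

1. *A horizon-free protocol* (Theorem 1). With $O(d\log N)$ reveals over an infinite horizon, we match the worst-case and gap-dependent bounds of LinUCB up to universal constants.
2. *The optimal budget* (Theorem 2). The smallest budget that gives $T^{1/2+o(1)}$ regret uniformly over feature maps is $\Theta(d\log(2N/d))$, for all $N\ge d\ge3$.
3. *Every budget on every instance* (Theorem 3). When the recommender sees no context, we determine the minimax regret up to constant factors. It has a single phase transition, at the dimension of the action polytope.

**Related Work.** Three lines of work are closest to ours: (i) batched bandits, (ii) rarely updated linear bandits, and (iii) sequential elimination.

In (i), the end of a batch is fixed before its rewards are seen. With $B$ updates the minimax exponent is $1/(2-2^{-B})$ for every $B$, so $\sqrt T$ regret takes order $\log\log T$ updates (Perchet et al., 2016; Gao et al., 2019). Gap-dependent bounds that are uniform in the gaps take nearly $\log T$ updates (Gao et al., 2019; Esfandiari et al., 2021). Three batches suffice asymptotically for a fixed parameter (Ren et al., 2024). Limits on action switches lead to the same family of exponents (Simchi-Levi and Xu, 2019). These lower bounds do not cover a revealer who interrupts after seeing the rewards.

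In (ii), Abbasi-Yadkori et al. (2011) handle adversarial contexts with $O(d\log T)$ policy switches. Ruan et al. (2021) show that this is nearly necessary for unrestricted feature vectors, and Xiong et al. (2023) extend such bounds to general function classes. Lansdell et al. (2019) switch when the confidence set refutes the current policy, as we do. Following Gan et al., we count transfers of data. Our recommender keeps updating its confidence widths between reveals, which requires no rewards.

In (iii), one well-timed stop suffices for two arms (Vogel, 1960; Garivier et al., 2016). Successive elimination changes its active set fewer than $N$ times (Even-Dar et al., 2006). This is the best horizon-free bound we know of for general finite action sets, and Theorem 1 improves its dependence on $N$ exponentially.

## 2 PROBLEM FORMULATION

**Linear Contextual Bandit.** The context has two parts, each from a finite set. The *visible* part $Z_t$ is chosen by an adaptive adversary. The *hidden* part $S_t$ is then drawn from a known distribution $\mathbf p^*$, independently of everything before it. Action $A_t$, also from a finite set, yields
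$$X_t=\langle\theta_*,\phi(Z_t,S_t,A_t)\rangle+\eta_t .$$
The map $\phi$ is known and $\theta_*\in\mathbb R^d$ is unknown. We assume $\|\phi\|_2\le1$ and $\|\theta_*\|_2\le1$, and that $\eta_t$ is conditionally $1$-sub-Gaussian. An *instance* is a pair $(\phi,\mathbf p^*)$. With a single visible context, this is the model of Gan et al. under i.i.d. arrivals.

An *arm* is a pair $x=(z,a)$. There are at most $N$ arms, where $N\ge d$. Put
$$\bar\phi(z,a)=\sum_s\mathbf p^*_s\,\phi(z,s,a),\qquad g_\theta(z,a)=\max_b\langle\theta,\bar\phi(z,b)-\bar\phi(z,a)\rangle .$$
We write $\mu(x)=\langle\theta_*,\bar\phi(x)\rangle$ for the mean of an arm and $g=g_{\theta_*}$ for the vector of *gaps*.

**Recommender.** The recommender knows the visible contexts, its own actions, the reveal times, and the history up to the last reveal. The two agents may share a random seed.

**Revealer.** Having seen the past and the current context, the revealer picks $o_t\in[0,1]$, and $O_t\sim\mathrm{Bernoulli}(o_t)$ is drawn. If $O_t=1$, the recommender receives the entire history, including $S_t$, before acting. As in Gan et al., $\sum_to_t\le B$ on every path, and we take $B$ to be an integer. Our protocols use only $o_t\in\{0,1\}$, while our lower bounds allow any $o_t$.

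**Regret and Framework Overview.** Let $\mathrm{Reg}_T=\sum_{t\le T}g(Z_t,A_t)$, and let $\mathcal R_B(T)$ be the minimax value of $\mathbb E[\mathrm{Reg}_T]$ on a given instance.

Gan et al. compare with a clairvoyant benchmark and score revealed rounds at the realized context. Each side has at most $B$ such rounds in expectation, so their regret differs from $\mathbb E[\mathrm{Reg}_T]$ by at most $4B$. All rates below therefore hold for their benchmark too.

Section 3 solves a deterministic problem: guess the gaps with few corrections. Section 4 turns corrections into reveals. Section 5 shows that the resulting budget is optimal.

## 3 BOUNDING THE NUMBER OF REVEALS

**Templates.** A *template* partitions the arms into a null class and at most $d$ other classes. It gives each arm outside the null class a weight $\omega(x)>0$. A vector $g\ge0$ *fits* the template *with slack* $\Lambda\ge1$ if it vanishes on the null class and
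$$\frac{g(x)}{\omega(x)}\le\Lambda\,\frac{g(x')}{\omega(x')}\quad\text{whenever $x,x'$ share any other class.}\tag{1}$$
Under (1), one gap in a class determines the others approximately, at any scale. Our main structural result is that few templates are needed.

**Proposition 1.** *Every instance has*

*(a) a family of at most $(2eN/d)^{4d}$ templates such that each $g_\theta$ fits one with slack $d$;*

*(b) a family of $(2N)^{O(d)}$ templates such that each $g_\theta$ fits one with slack $2$.*

The proof (Appendix A.1) divides each feature difference by its gap and takes a barycentric spanner (Awerbuch and Kleinberg, 2008) of the results. In that basis every gap is a sum of at most $d$ terms, none larger than the sum in absolute value. We group the arms by their largest term. The way we count these groupings comes from tropical geometry (Develin and Sturmfels, 2004; Speyer, 2008).

**Corrections.** A guess $\hat g$ of the gaps can be corrected in two ways.

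- *Too high at $x$.* This correction is truthful if $g(x)<\hat g(x)$.
- *Too low at $(x,y)$.* This correction is truthful if $2\Lambda^2\hat g(x)<y\le g(x)\le2y$.

Algorithm 1 combines the templates by weighted majority (Littlestone and Warmuth, 1994).

> **Algorithm 1: Guessing the Gaps**
>
> **Input:** a family $\mathcal T$ of templates with slack $\Lambda$.
>
> **Initialize:** each $\tau\in\mathcal T$ has mass $1$ and guess $h_\tau\equiv0$.
>
> 1. At all times, $\hat g(x)$ is a median of the values $h_\tau(x)$, weighted by mass.
> 2. On *too high at $x$*, set the mass of every $\tau$ with $h_\tau(x)\ge\hat g(x)$ to zero.
> 3. On *too low at $(x,y)$*, halve the mass of every $\tau$ with $h_\tau(x)\le\hat g(x)$. For each such $\tau$, unless $x$ is in its null class, set $h_\tau(x')=\dfrac{y\,\omega(x')}{\Lambda\,\omega(x)}$ for all $x'$ in the class of $x$.

**Proposition 2.** *If $g$ fits a template in $\mathcal T$, then any sequence of truthful corrections has length at most*
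$$B_{\mathcal T}=\left\lfloor\frac{\log|\mathcal T|+d\log2}{\log(4/3)}\right\rfloor .$$

The proof is in Appendix A.2.

## 4 BOUNDING THE REGRET

Let $x_t=(Z_t,A_t)$, fix $\delta\in(0,1)$, and define
$$V_t=I+\sum_{i<t}\bar\phi(x_i)\bar\phi(x_i)^\top,\qquad \hat\mu_t(x)=\bar\phi(x)^\top V_t^{-1}\sum_{i<t}\bar\phi(x_i)X_i,$$
$$\gamma_t=1+\sqrt{4\log(1/\delta)+2d\log(1+t/d)},\qquad w_t(x)=\gamma_t\|\bar\phi(x)\|_{V_t^{-1}} .$$
Both agents can compute the widths $w_t$, but only the revealer can compute $\hat\mu_t$.

In Algorithm 2, the recommender explores an arm until its width falls below half its guessed gap. The revealer interrupts in two cases: the recommender has abandoned the optimistic arm, or it is about to play an arm that is much worse than guessed.

> **Algorithm 2: Guess and Interrupt**
>
> **Input:** $\mathcal T,\Lambda,\delta$. Both agents keep a copy of Algorithm 1 and break ties in the same way.
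>
> **For** $t=1,2,\dots$, considering only the arms of context $Z_t$:
>
> 1. Call $x$ a *candidate* if $\hat g(x)\le2w_t(x)$. Let $\hat x$ be the candidate of largest width, or any arm if there is none.
> 2. The revealer finds the arm $\tilde x$ maximizing $\hat\mu_t+w_t$. While fewer than $B_{\mathcal T}$ corrections have been made in total and a test below applies, it makes that correction and repeats step 1.
>    - (i) If $\tilde x$ is not a candidate: *too high at $\tilde x$*.
>    - (ii) If $\tilde x$ is a candidate and $y:=\hat\mu_t(\tilde x)-\hat\mu_t(\hat x)-2w_t(\hat x)$ exceeds $4\Lambda^2w_t(\hat x)$: *too low at $(\hat x,y)$*.
> 3. If a correction was made in this round, set $o_t=1$, and the recommender reproduces step 2 from the history. Otherwise set $o_t=0$.
> 4. The recommender plays $\hat x$.

**Regret.** Put $\Gamma_T=\gamma_T\sqrt{2dT\log(1+T/d)}$. The standard bound for LinUCB, updated in every round, is $2\Gamma_T$.

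**Theorem 1.** *Fix any instance, parameter and adversary. The reveal counts below hold surely. The regret bounds hold with probability at least $1-\delta$, simultaneously for all $T$.*

*(a) With the family of Proposition 1(a), Algorithm 2 makes at most $16d\log(2eN/d)$ reveals, and $\mathrm{Reg}_T\le8d^2\,\Gamma_T$.*

*(b) With the family of Proposition 1(b), it makes $O(d\log 2N)$ reveals, and*
$$\mathrm{Reg}_T\le\min\left\{20\,\Gamma_T,\ \frac{800\,d\,\gamma_T^2\log(1+T/d)}{\Delta}\right\},$$
*where $\Delta$ is the smallest positive gap.*

The proof is in Appendix B. The reveal counts do not depend on $T$, $\delta$, the gaps, or the number of hidden contexts.

## 5 BOUNDING THE BUDGET FROM BELOW

Write $\alpha_B=1/(2-2^{-B})$, which exceeds $1/2$ for every $B$.

**The Worst Instance.** Let $B^*(d,N)$ be the least $B$ with $\sup\mathcal R_B(T)\le T^{1/2+o(1)}$ as $T\to\infty$. The supremum is over instances with dimension $d$ and at most $N$ arms.

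**Proposition 3.** *Let $N\ge d\ge3$, $m=\lfloor(d-1)/2\rfloor$, $h=\lfloor\log_2(N/m)\rfloor$ and $B<mh$. For all large $T$, some instance with one visible and one hidden context has $\mathcal R_B(T)\ge c\,T^{\alpha_{2B+1}}$, where $c=c(d,N)>0$.*

The proof is in Appendix C.2. Since $m\ge d/4$ and $h\ge\frac12\log_2(2N/d)$, combining it with Theorem 1(a) at $\delta=1/T$ gives our main result.

**Theorem 2.** *For all $N\ge d\ge3$,*
$$\frac d8\log_2\frac{2N}d\ \le\ B^*(d,N)\ \le\ 16\,d\log\frac{2eN}d .$$
*The same bounds hold when instances are restricted to one visible context.*

**A Fixed Instance.** The hard features in Proposition 3 depend on $T$. For fixed features we can locate the threshold exactly. Suppose there is one visible context. Let $\mathcal P$ be the convex hull of the vectors $\bar\phi(x)$, and let $r$ be its dimension. We identify arms with these vectors. Algorithm 3 extends the two-armed rule of Vogel (1960) by spending one reveal per dimension.

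> **Algorithm 3: Descending Through Faces**
>
> **Initialize:** $F=\mathcal P$.
>
> 1. If $F$ is a point, play it until the end. Otherwise begin a *stage*, in which the recommender cycles through the arms in $F$.
> 2. After $n$ cycles, let $Y_n(x)$ be the total reward of $x$ in this stage. Call $x$ a *leader* if $Y_n(x)\ge\max_{x'}Y_n(x')-2\sqrt T$.
> 3. Once the leaders lie in a proper face of $F$, reveal. Replace $F$ by the smallest face containing them, and return to step 1.

**Theorem 3.** *Fix an instance with one visible context and $r\ge1$, and fix $B\ge0$. As $T\to\infty$,*
$$\mathcal R_B(T)=\begin{cases}\Theta\big(T^{1/(2-2^{-B})}\big),&B<r,\\[2pt] \Theta\big(\sqrt T\big),&B\ge r.\end{cases}$$
*The constants depend only on the instance and on $B$.*

The lower bounds are proved in Appendix C.3 and the upper bounds in Appendix D.

**Remark 1 (Value of an informed revealer).** For $B<r$, the optimal order is attained by ordinary batches, so watching the rewards gains at most a constant factor. At $B=r$, watching them gives the order of unlimited communication. The remaining $B-r$ reveals are then free for personalization.

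## 6 EXAMPLES

Theorem 3 gives explicit answers for the action sets studied by Gan et al., whose analysis assumes a budget above twice the number of actions. Their synthetic design has five actions and includes a one-hot code of the action, so $r=4$. Their toothbrushing application has two actions. If the recommender sees no context and the two averaged features differ, then $r=1$. The table lists the exponent of $T$ in the minimax regret.

| Budget $B$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Two actions | 1 | **1/2** | 1/2 | 1/2 | 1/2 |
| Five actions | 1 | 2/3 | 4/7 | 8/15 | **1/2** |
| Batched bandits (Gao et al., 2019) | 1 | 2/3 | 4/7 | 8/15 | 16/31 |

**Conclusion and Future Works.** The budget needed for learning is bounded by the geometry of the features, whatever the horizon. Three questions remain.

- Algorithm 1 enumerates $N^{O(d)}$ templates, and we do not know a polynomial-time version.
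- When $N=d^{1+o(1)}$, we do not know whether the budget in Theorem 1(a) is compatible with the regret in Theorem 1(b).
- Our upper bounds need the hidden contexts to arrive i.i.d. They do not cover adversarial reordering of those contexts.

## Appendix

## A Guessing the Gaps

### A.1 Proof of Proposition 1

Fitting a template is a closed condition, and $g_\theta$ is continuous in $\theta$. A finite family that covers a dense set of parameters therefore covers them all. We may thus assume that $\theta$ avoids finitely many hyperplanes. In particular, each visible context has a unique optimal feature vector $\pi(z)$.

The optimal arms form the null class. For every other arm $x=(z,a)$, put $v_x=\pi(z)-\bar\phi(x)$ and $g_x=\langle\theta,v_x\rangle>0$. If there is no such arm, one template suffices.

*Counting the maps $\pi$.* We use the standard support-vector argument. The polyhedron $\{u:\langle u,v_x\rangle\ge1\ \forall x\}$ contains a multiple of $\theta$. Its point $u$ of least norm has the same optimal arms as $\theta$, so $u$ determines $\pi$.

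By the KKT conditions and Carathéodory's theorem, $u$ is also the point of least norm for some subsystem of at most $d$ constraints. That subsystem is specified by at most $d$ suboptimal arms, together with one optimal arm from each of their contexts. There are at most $(eN/d)^d$ sets of at most $d$ arms. Hence there are at most $(eN/d)^{2d}$ maps $\pi$.

*Choosing a basis.* Among the sets $J$ of arms whose vectors form a basis of $\operatorname{span}\{v_x\}$, choose one maximizing the volume spanned by $(v_j/g_j)_{j\in J}$. There are at most $(eN/d)^d$ possibilities for $J$. Write $v_x=\sum_{j\in J}c_{xj}v_j$, where the coefficients depend only on $(\pi,J)$.

Replacing $v_j/g_j$ by $v_x/g_x$ multiplies the volume by $|c_{xj}|g_j/g_x$. By maximality,
$$g_x=\sum_{j\in J}c_{xj}g_j\qquad\text{and}\qquad|c_{xj}|\,g_j\le g_x\quad\text{for all }j\in J.\tag{2}$$

*Part (a).* Let $j(x)$ maximize $|c_{xj}|g_j$. Since the $v_j$ are independent, the maximizer is unique once $\theta$ avoids finitely many further hyperplanes. Put $x$ in class $j(x)$, with weight $\omega(x)=|c_{x,j(x)}|$. By (2), $g_x/\omega(x)\in[g_j,dg_j]$ throughout class $j$. So $g_\theta$ fits with slack $d$.

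We claim that, given $(\pi,J)$, the class sizes determine the map $j(\cdot)$. Suppose that $\theta$ and $\theta'$ give different maps $j(\cdot)$ and $j'(\cdot)$ with equal class sizes. Uniqueness of the maximizers for $\theta$ gives
$$\prod_x|c_{x,j(x)}|\,g_{j(x)}>\prod_x|c_{x,j'(x)}|\,g_{j'(x)} .$$
The factors $g_j$ cancel, leaving $\prod_x|c_{x,j(x)}|>\prod_x|c_{x,j'(x)}|$. The same argument for $\theta'$ gives the opposite inequality, which proves the claim.

There are at most $\binom{N+d}d\le(2eN/d)^d$ vectors of class sizes. Multiplying the three counts proves (a).

*Part (b).* Call $j$ *significant* for $x$ if $|c_{xj}|g_j\ge g_x/(4d)$. In particular, $j(x)$ is significant for $x$. Join $j,j'\in J$ by an edge when both are significant for a common arm $x$. For such an edge, (2) gives
$$\rho:=\frac{|c_{xj}|g_j}{|c_{xj'}|g_{j'}}\in\Big[\frac1{4d},\,4d\Big].$$

Take a spanning forest of this graph. For each of its edges, record the endpoints, the arm $x$, and $\log\rho$ rounded to a multiple of $1/(8d^2)$. Also record $\pi$, $J$ and $j(\cdot)$. The forest has fewer than $d$ edges and $d\le N$, so there are $(2N)^{O(d)}$ possible records.

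We build a template from the record alone. Root each tree at its first element in a fixed order of the arms, and set $q_j=1$ at the root. Extend along edges by $q_j/q_{j'}=\rho\,|c_{xj'}|/|c_{xj}|$, using the rounded value of $\rho$. Put $x$ in the class of the tree $C$ that contains $j(x)$, and set
$$\omega(x)=\sum_{j\in C}c_{xj}q_j .$$

Let $s$ be the gap of the root of $C$. Paths in $C$ have fewer than $d$ edges, so $|\log(sq_j/g_j)|\le1/(8d)$. Hence $|sq_j-g_j|\le g_j/(4d)$ for $j\in C$. Every index significant for $x$ lies in $C$. Using (2),
$$|s\,\omega(x)-g_x|\le\sum_{j\in C}\frac{|c_{xj}|g_j}{4d}+\sum_{j\notin C}|c_{xj}|g_j\le\frac{g_x}4 .$$
Thus $\omega(x)>0$ and $g_x/\omega(x)\in[4s/5,\,4s/3]$ on the class. This gives slack $2$. ∎

### A.2 Proof of Proposition 2

Since $\hat g(x)$ is a median, each correction removes or halves at least half of the total mass. After $k$ corrections, the total mass is at most $(3/4)^k|\mathcal T|$.

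Let $\tau$ be a template that $g$ fits. Suppose a truthful correction at $(x,y)$ resets one of its classes. Then (1) and $y\le g(x)\le2y$ give
$$h_\tau(x')\le g(x')\le2\Lambda^2h_\tau(x')\quad\text{for all $x'$ in that class.}\tag{3}$$
So $h_\tau\le g$ at all times, and a truthful *too high* correction never removes the mass of $\tau$.

A *too low* correction at $(x,y)$ halves that mass only if $2\Lambda^2h_\tau(x)<y\le g(x)$. In that case $x$ is outside the null class, and by (3) its class has not been reset before. This happens at most $d$ times. Therefore $2^{-d}\le(3/4)^k|\mathcal T|$, which is the claim. ∎

## B Proof of Theorem 1

None of our protocols uses $S_t$. By Hoeffding's lemma, $X_t-\mu(x_t)$ is therefore conditionally $\sqrt2$-sub-Gaussian. We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11). First, with probability at least $1-\delta$,
$$|\hat\mu_t(x)-\mu(x)|\le w_t(x)\quad\text{for all $t$ and $x$.}\tag{4}$$
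Second, $\sum_{t\le T}\|\bar\phi(x_t)\|^2_{V_t^{-1}}\le2d\log(1+T/d)$ always holds. Thus $\sum_{t\le T}w_t(x_t)^2\le\Gamma_T^2/T$.

Assume (4). We show that both tests produce truthful corrections. The best mean in context $Z_t$ is at most $\hat\mu_t(\tilde x)+w_t(\tilde x)$, so $g(\tilde x)\le2w_t(\tilde x)$. If $\tilde x$ is not a candidate, then $g(\tilde x)<\hat g(\tilde x)$. Hence test (i) is truthful.

If $\tilde x$ is a candidate, then $w_t(\tilde x)\le w:=w_t(\hat x)$. By (4),
$$y\ \le\ \mu(\tilde x)-\mu(\hat x)\ \le\ g(\hat x)\ \le\ \hat\mu_t(\tilde x)-\hat\mu_t(\hat x)+2w\ =\ y+4w.\tag{5}$$
When $y>4\Lambda^2w$, this gives $y\le g(\hat x)\le2y$. Since $\hat x$ is a candidate, we also have $2\Lambda^2\hat g(\hat x)\le4\Lambda^2w<y$. Hence test (ii) is truthful.

By Proposition 2, no test can apply after $B_{\mathcal T}$ corrections. So step 2 always ends with neither test applying, and (5) yields
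$$g(x_t)\le4(\Lambda^2+1)\,w_t(x_t).$$
Cauchy–Schwarz now gives $\mathrm{Reg}_T\le4(\Lambda^2+1)\Gamma_T$. Using $g\le g^2/\Delta$ instead gives $\mathrm{Reg}_T\le16(\Lambda^2+1)^2\Gamma_T^2/(T\Delta)$. Take $\Lambda=d$ for (a) and $\Lambda=2$ for (b).

There are at most $B_{\mathcal T}$ reveals on every path. In (a),
$$B_{\mathcal T}\le\frac{4d\log(2eN/d)+d\log2}{\log(4/3)}\le16d\log(2eN/d).$$
In (b), $B_{\mathcal T}=O(d\log2N)$. ∎

## C Lower Bounds

Throughout this appendix there is one visible context, and the noise is standard normal. For $R\ge1$ and $k\ge0$, define
$$\epsilon_k=R^{-(1-2^{-k})},\qquad n_k=R^{2-2^{-k}},\qquad\text{so that}\qquad n_k\epsilon_k=R,\quad n_k\epsilon_{k+1}^2=1.\tag{6}$$
For each fixed $k$, $\epsilon_{k+1}/\epsilon_k\to0$ as $R\to\infty$. These are the usual scales of batched bandits (Perchet et al., 2016).

### C.1 Forcing a Reveal in Every Window

Let $W_0,\dots,W_B$ be consecutive time windows that start at round $1$ and end by round $T$. A window is *silent* if it contains no reveal. The *plan* $(a_t)_{t\in W_j}$ is the sequence of actions that the recommender will play if $W_j$ is silent. It is determined by the seed and the history before $W_j$.

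**Lemma C.1.** *Let $\Theta$ be a finite subset of the unit ball. Suppose that for each $j$ a rule maps the plans of $W_0,\dots,W_j$ to parameters $\theta_j,\theta_j'\in\Theta$ such that*
$$\sum_{t\in W_j}g_{\theta_j'}(a_t)\ge\rho,\tag{7}$$
$$\sum_{l<j}|W_l|\,\|\theta_j'-\theta_l\|_2^2+\sum_{t\in W_j}\max_s\langle\theta_j'-\theta_j,\phi(s,a_t)\rangle^2\le\kappa.\tag{8}$$
*Then $\mathcal R_B(T)\ge\rho\,e^{-\kappa}(B+1)^{-4}|\Theta|^{-2}$.*

*Proof.* Fix a protocol. Let $\mathbb Q$ be the law of the interaction when the rewards in each $W_j$ are generated with $\theta_j$. The budget holds on every path, so $\mathbb E_{\mathbb Q}\sum_tO_t\le B$. By Markov's inequality, some window is silent with probability at least $1/(B+1)$. Hence there are $j$ and $\theta\in\Theta$ for which the event
$$E=\{W_j\text{ is silent and }\theta_j'=\theta\}$$
satisfies $\mathbb Q(E)\ge(B+1)^{-2}|\Theta|^{-1}$.

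Let $\mathbb P$ be the law under the fixed parameter $\theta$. For $t\in W_l$, put $b_t=\langle\theta_l-\theta,\phi(S_t,A_t)\rangle$, which is determined before $X_t$ is drawn. Up to the end of $W_j$, the likelihood ratio $d\mathbb Q/d\mathbb P$ is
$$L=\exp\Big(\sum_tb_t\eta_t-\tfrac12\sum_tb_t^2\Big),$$
where $\eta_t$ is the noise under $\mathbb P$. The variable $L^2e^{-\sum_tb_t^2}=\exp\big(\sum_t(2b_t\eta_t-2b_t^2)\big)$ has mean one under $\mathbb P$. On $E$, condition (8) gives $\sum_tb_t^2\le\kappa$. By Cauchy–Schwarz,
$$\mathbb Q(E)^2\le\mathbb P(E)\,\mathbb E_{\mathbb P}[L^2\mathbf 1_E]\le e^\kappa\,\mathbb P(E).$$
By (7), the regret under $\theta$ is at least $\rho$ on $E$. ∎

### C.2 Proof of Proposition 3

Take $R=(T/(B+1))^{\alpha_{2B+1}}$ and $|W_j|=\lfloor n_{2j+1}\rfloor$. Since $n_{2B+1}=T/(B+1)$, the windows fit in the horizon. All inequalities below are for $T$ large in terms of $d$ and $N$.

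*The instance.* The arms are pairs $(i,s)$, with *group* $i\in\{1,\dots,m\}$ and $s\in\{\pm1\}^h$. There are $m2^h\le N$ of them. For $1\le k\le h$, put
$$u_k(s)=\sum_{l=k}^hs_l3^{-l}.$$
This number has sign $s_k$, and $3^{-k}/2\le|u_k(s)|\le1/2$.

Give the pair $(i,k)$ the index $j=(i-1)h+k-1$ and the scale $\Delta_{ik}=\epsilon_{2j}$. With orthonormal vectors $e_0,e_1,e_1',\dots,e_m,e_m'$, define
$$\phi(i,s)=e_i+u_1(s)\,e_i'-\Big(\sum_{k=1}^h\Delta_{ik}|u_k(s)|\Big)e_0 .$$
These features have norm at most $2$, and the parameters below have norm at most $4$. Rescaling both to the unit ball changes only constants.

*The parameters $\theta_j$.* Start from $\theta_{-1}=e_0$. Let $(i,k)$ be the pair with index $j$, which exists because $j\le B<mh$. Choose a sign $\sigma_{ik}$ that differs from $s_k$ for at least half of the planned plays of group $i$ in $W_j$. Set
$$\theta_j=\theta_{j-1}+\Delta_{ik}\,\sigma_{ik}\Big(e_i'-e_i\sum_{l<k}\sigma_{il}3^{-l}\Big).$$

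Under $\theta_j$, an arbitrary arm $(i',s)$ has mean $\sum_{k'}\Delta_{i'k'}q_{k'}$, where
$$q_{k'}=\sigma_{i'k'}\Big(u_1(s)-\sum_{l<k'}\sigma_{i'l}3^{-l}\Big)-|u_{k'}(s)|$$
and signs not yet chosen are read as $0$. Note that $|q_{k'}|\le2$. Call the arm *alive* if $s$ agrees with all the signs chosen for its group, and *dead* otherwise. Every group contains an alive arm.

- For an alive arm, $q_{k'}=0$ wherever a sign has been chosen, and $q_{k'}\in[-1/2,0]$ elsewhere. Its mean lies in $[-\epsilon_{2j+2},0]$.
- For a dead arm whose first disagreement is at $k'$, the earlier terms vanish and $q_{k'}=-2|u_{k'}(s)|\le-3^{-h}$. The later terms are $o(\Delta_{i'k'})$, and $\Delta_{i'k'}\ge\epsilon_{2j}$. Its mean is at most $-3^{-h}\epsilon_{2j}/2$.

*The parameters $\theta_j'$.* There are two cases.

1. The plan uses group $i$ at least $n_{2j}$ times. Set $\theta_j'=\theta_j$. At least $n_{2j}/2$ planned plays are dead, and each has gap at least $3^{-h}\epsilon_{2j}/4$. The sum in (7) is at least $3^{-h}R/8$.
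2. The plan uses group $i$ fewer than $n_{2j}$ times. Set $\theta_j'=\theta_j+\epsilon_{2j+1}e_i$, which raises the means of group $i$ alone. At least $n_{2j+1}/2$ planned plays lie outside that group, and each has gap at least $\epsilon_{2j+1}/2$. The sum in (7) is at least $R/4$.

For $l<j$ we have $\|\theta_j'-\theta_l\|_2=O(\epsilon_{2l+2})$. By (6), each term in the first sum of (8) is $O(1)$. The second sum is zero in case 1 and at most $n_{2j}\epsilon_{2j+1}^2=1$ in case 2. At most $2^{B+3}$ parameters can occur. Lemma C.1 now gives $\mathcal R_B(T)\ge cR$. ∎

### C.3 Lower Bounds in Theorem 3

*The case $B<r$.* Take $R=(T/(B+1))^{\alpha_B}$ and $|W_j|=\lfloor n_j\rfloor$, with $T$ large. Let $f$ be the number of faces of $\mathcal P$, and put $F_0=\mathcal P$.

At the start of $W_j$ we have a face $F_j$ of dimension $r-j\ge1$. Its facets have no common point. So we can choose a facet $F_{j+1}$ that misses at least $|W_j|/f$ of the planned plays. Let $u_j$ be the unit vector parallel to $F_j$ whose maximum over $F_j$ is attained exactly on $F_{j+1}$. Set
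$$\theta_j=\theta_j'=\frac12\sum_{l\le j}\epsilon_lu_l .$$
This vector lies in the unit ball, and the number of its possible values does not depend on $T$. Also $\|\theta_j-\theta_l\|_2\le\epsilon_{l+1}$ for $l<j$, so (8) holds with $\kappa=B$.

There are finitely many faces and arms. Hence some $\nu>0$, depending only on the instance, satisfies $\langle u_l,y-x\rangle\ge\nu$ for all $y\in F_{l+1}$ and all arms $x\in F_l\setminus F_{l+1}$.

Consider an arm $x\notin F_{j+1}$, and let $l\le j$ be the index with $x\in F_l\setminus F_{l+1}$. Let $y$ be a vertex of $F_{j+1}$. Then $\langle u_k,y-x\rangle=0$ for $k<l$, and so
$$2g_{\theta_j}(x)\ \ge\ \nu\epsilon_l-2\sum_{k=l+1}^j\epsilon_k\ \ge\ \frac{\nu\epsilon_j}2 .$$
Thus (7) holds with $\rho=\nu R/(8f)$. Lemma C.1 gives $\mathcal R_B(T)=\Omega(T^{\alpha_B})$.

*The case $B\ge r$.* Let $u$ be a unit vector along which $\mathcal P$ has width $w>0$. Under the two parameters $\pm u/\sqrt T$, the regrets of any action sequence sum to $w\sqrt T$. The two laws of the interaction have KL divergence at most $2$. The Bretagnolle–Huber inequality $\int\min(d\mathbb P,d\mathbb Q)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ then gives $\mathcal R_B(T)\ge e^{-2}w\sqrt T/4$. ∎

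## D Upper Bounds in Theorem 3

### D.1 The Case $B\ge r$

Each reveal in Algorithm 3 lowers the dimension of $F$. So there are at most $r$ stages and at most $r$ reveals.

*A geometric constant.* Suppose that a nonempty set $L$ of arms in a face $F$ lies in no proper face of $F$. Its centroid is then in the relative interior of $F$. It is therefore a convex combination of all the arms in $F$ with positive weights. Fix such a combination for each pair $(F,L)$, and let $\lambda>0$ be the smallest weight used.

Let $x^*$ be a best arm in $F$, and put $D=\mu(x^*)-\min_{x\in F}\mu(x)$. By linearity, the average of $\mu(x^*)-\mu(x)$ over $L$ is at least $\lambda D$. Hence
$$\text{some }x\in L\text{ has }\mu(x^*)-\mu(x)\ge\lambda D.\tag{9}$$

*Noise in a stage.* Let $\xi\ge0$ be the least number such that
$$|Y_n(x)-n\mu(x)|\le\sqrt T+n\xi\tag{10}$$
for all arms in $F$ and all completed cycles $n$ of the stage. For $u>0$, the processes $\exp\big(\pm u(Y_n(x)-n\mu(x))-nu^2\big)$ are supermartingales. Ville's inequality gives $\mathbb P(\xi>u)\le2Ne^{-u\sqrt T}$. Hence $\mathbb E[\xi]\le2N/\sqrt T$.

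*Loss within a stage.* By (10), every leader $x$ after cycle $n$ satisfies
$$n\big(\mu(x^*)-\mu(x)\big)\le4\sqrt T+2n\xi .$$
If the stage continues after cycle $n$, then (9) applies to the leaders and gives $nD\le(4\sqrt T+2T\xi)/\lambda$. One cycle loses at most $ND$ relative to $x^*$, and $D\le2$. So the whole stage loses at most
$$2N+N(4\sqrt T+2T\xi)/\lambda .$$

*Loss from changing faces.* If $x^*$ is a leader when the stage ends, the best available mean is unchanged. Otherwise the arm $x^\circ$ with the largest total has $Y_n(x^\circ)>Y_n(x^*)+2\sqrt T$. Then (10) gives $\mu(x^\circ)\ge\mu(x^*)-2\xi$. Since $x^\circ$ is retained, the change costs at most $2T\xi$ over all later rounds.

Summing over the stages and taking expectations gives $\mathbb E[\mathrm{Reg}_T]=O(rN^2\sqrt T/\lambda)$. ∎

### D.2 The Case $B<r$

To avoid logarithmic factors, we allocate plays in inverse proportion to the estimated gaps, an idea due to Abe and Long (1999). Use (6) with $R=T^{\alpha_B}$, so that $T\epsilon_B=R$.

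Start with $\hat g_0\equiv0$. In batch $j=0,\dots,B-1$, play each arm $x$ exactly
$$M_j(x)=\big\lceil R/(\hat g_j(x)+\epsilon_j)\big\rceil$$
times, and then reveal. Let $\bar X_j(x)$ be its average reward in that batch, and put $\hat g_{j+1}(x)=\max_{x'}\bar X_j(x')-\bar X_j(x)$. After the last batch, play an arm with $\hat g_B(x)=0$. For the analysis we let the batches run past $T$ if necessary, which can only add regret.

Let $D_j\ge1$ be the least number such that $\hat g_j(x)+\epsilon_j$ and $g(x)+\epsilon_j$ are within a factor $D_j$ of each other for every $x$. Then $D_0\le3$. Batch $j$ has regret at most $N(RD_j+2)$, and the final period has regret at most $TD_B\epsilon_B=RD_B$. It remains to bound $\mathbb E[D_j]$.

Put
$$\xi_j=\max\Big\{1,\ \max_x\sqrt{M_j(x)}\,|\bar X_j(x)-\mu(x)|\Big\},\qquad U=2\xi_j^2D_j .$$
Given the earlier batches, $\xi_j^2$ has expectation at most $1+2N$. We have $\sqrt{\epsilon_j/R}=\epsilon_{j+1}\ge1/R$ and $\sqrt{ab}\le a/4+b$. Therefore
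$$|\bar X_j(x)-\mu(x)|\le\xi_j\sqrt{\frac{D_j\,(g(x)+\epsilon_j)}R}\le\frac{g(x)}4+U\epsilon_{j+1}.$$
It follows that $\max_x\bar X_j(x)$ is within $U\epsilon_{j+1}$ of $\max_x\mu(x)$, and so
$$|\hat g_{j+1}(x)-g(x)|\le\frac{g(x)}4+2U\epsilon_{j+1}.$$
Since $U\ge2$, this implies $D_{j+1}\le4U=8\xi_j^2D_j$. By induction, $\mathbb E[D_j]\le3(8+16N)^j$. The expected regret is thus $O(R)=O(T^{\alpha_B})$. ∎
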